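# Dynamic Watermarking as Ground Truth: When One Honest Sensor Suffices for Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyber-physical system often has to keep running after some of its sensors have been subverted. Dynamic watermarking can reveal the attack, but does not say which sensors to rely on afterwards. Secure estimation offers a way to continue, but calls for an honest majority. We show that a watermark can take the place of that majority.

We consider a known linear Gaussian plant with honest actuators. An unknown, fixed set of sensors, one of $N$ candidate sets, is honest. The other sensors collude, see every sensed quantity, and report anything. We assume that the actuators can imitate the process noise: either the noise enters through the input directions, or the plant is right invertible to the sensed quantities with no zeros on the unit circle. We prove that one controller can attain the optimal LQG cost of an oracle that knows the honest set if and only if the plant is detectable from the sensors common to any two candidates. For a stable plant this condition is vacuous, so one honest sensor suffices. The regret over $T$ steps is $O(\sqrt{T\log N})$ when the condition holds and $\Omega(T^2)$ when it fails. A lower bound for noiseless sensors shows that the first rate is sharp in both $T$ and $N$.

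We also treat contracting nonlinear plants with bounded state, bounded Lipschitz cost, and additive input noise having a density. The oracle's cost can be approached for all such plants and all sensors if and only if the characteristic function of the noise has no zeros.

## I. Introduction

Power grids, water networks and vehicles are increasingly operated through networks of sensors and actuators. Incidents such as Stuxnet have shown that the measurements reaching a controller may be fabricated. For many of these systems, shutting down at the first alarm is itself a costly failure. A defense should therefore keep the plant performing well while the attack continues.

Satchidanandan and Kumar [1] showed that an actuator can police its sensors by adding a private random signal, the watermark, to its input. In several classes of linear systems, sensors that pass their tests can add only a distortion of zero power. If the tests fail, the sensors are disconnected. An attacker who does not mind being noticed can thus deprive the plant of feedback, even when some sensors are still truthful.

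The best guarantee one could hope for is that *a lying sensor does no more harm than an unplugged one*. The plant should perform as though the controller had been told which sensors are honest. Without private randomness this is out of reach once half of the sensors may lie. Two sensors can then tell two equally plausible stories, and nothing decides between them.

In this paper we show that the watermark decides between them. The sensors see only the combined effect of watermark and process noise. As a result, a rescaled copy of the watermark has the same correlation with every report as the true noise has. The actuator can use this copy as ground truth, and can learn which sensors to rely on without trusting any of them.

We obtain the following results.

1. For linear Gaussian plants whose noise the actuators can imitate, the oracle's LQG cost is attainable exactly when the non-stable modes are visible to the sensors shared by any two candidate honest sets (Theorems 1 and 2). Stable modes need no redundancy.
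2. For a stable plant with noise in the input directions and $N$ noiseless state sensors, one of them honest, the minimax regret is of order $\sqrt{T\log N}$, unless open-loop operation is already optimal (Theorems 1 and 3).
3. Neither private randomness nor the assumption on the noise can be dropped (Theorem 4).
4. For a class of contracting nonlinear plants with input noise, we determine exactly which noise densities always allow the oracle's cost to be approached (Theorem 5). Gaussian, Laplace and Cauchy noise do, and uniform noise does not.

Section II reviews earlier work and Section III states the problem. Section IV explains the idea on a scalar plant. Section V constructs the controller, and Section VI proves the converses. Section VII treats nonlinear and non-Gaussian systems, and Section VIII concludes. The Addendum states the two classical facts that we use.

## II. Prior Work

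Mo and Sinopoli [2] introduced private excitation to expose replay attacks. Guarantees against arbitrary attacks were given in [1] and extended to arbitrary noise distributions in [3]. General linear systems under a restricted class of attacks are treated in [4]. These results concern detection. Hespanhol, Porter, Vasudevan and Aswani [5] use watermark tests to switch to backup sensors, which are assumed to be immune to attack.

A second line of work estimates the state while up to $f$ unknown sensors lie. Exact recovery in the absence of noise requires observability after the removal of any $2f$ sensors, and hence an honest majority [6]. Nakahira and Mo [7] showed that detectability in place of observability suffices for a bounded error. Under the observability condition and Gaussian noise, Mishra et al. [8] attain the Kalman error of the worst admissible set of honest sensors. For a static problem in which at least half of the measurements can be altered, the optimal worst-case estimator ignores them all [9].

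Some results go beyond an honest majority. Weerakkody and Sinopoli [10] identify malicious sensors by secretly switching the plant matrices, against an attacker who does not see the true outputs. Tan, Ong, Tabuada and Ames [11] keep every plausible state safe. To our knowledge, the optimal cost for the actual honest set has not previously been attained when a majority may lie.

Several of our ingredients are borrowed. The starting point is the conditional-mean identity in the proof of Theorem 1 of [1]. Using added noise to create training targets is the idea of Noisier2Noise [12] and of data fission [13]. Selecting a filter by its discounted residuals follows supervisory control [14]. Our weight update is a variant of the second-order aggregation rules of [15], [16]. Our contribution is to make such targets valid against an adversary inside a feedback loop, and to determine when this yields optimal control.

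## III. Problem Formulation

The plant is
$$x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad x_0=0, \tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and the $w_t$ are i.i.d. $\mathcal N(0,I_q)$. The matrix $D$ has full column rank, and $(A,B)$ and $(A,D)$ are stabilizable. All parameters are public.

Sensor $i\in\{1,\dots,p\}$ measures $y^i_t=C_ix_t+v^i_t$. We allow two sensor models.

- With *noisy* sensors, the stacked vectors $v_t$ are i.i.d. centered Gaussian, independent of $w$, with positive definite covariance.
- With *perfect* sensors, $C_i=I$ and $v_t=0$.

For a set $S$ of sensors, $C_S$ stacks the matrices $C_i$, $i\in S$. We fix a matrix $C$ such that every $C_ix$ is a function of $Cx$, and call $Cx_t$ the *sensed quantities*.

The honest sensors form an unknown set $H$ in a known family $\mathcal H$ of $N\ge2$ nonempty sets. They report $z^i_t=y^i_t$. Under an *attack*, every other report $z^i_t$ is an arbitrary measurable function of $(Cx_\tau,v_\tau)_{\tau\le t}$ and of an independent random seed. The attacker thus sees the honest measurements too, and may tailor the attack to the controller's algorithm. A *controller* chooses $u_t$ from the reports up to time $t$ and from private randomness.

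Let $Q,R\succ0$ be the cost matrices, $P$ the stabilizing solution of the control Riccati equation, and $K=-(R+B^\top PB)^{-1}B^\top PA$. By a change of input coordinates we take $R+B^\top PB=I$.

We assume that $(A,C_S)$ is detectable for each $S\in\mathcal H$. Let $G_S$ be the steady-state Kalman gain for the sensors in $S$, and $\Sigma_S$ the filtering error covariance. The matrix $A(I-G_SC_S)$ is stable. For perfect sensors we take $G_SC_S=I$, so that $\Sigma_S=0$. The least long-run average cost attainable with the sensors in $S$ is
$$J_S=\operatorname{tr}(D^\top PD)+j_S,\qquad j_S=\operatorname{tr}(K\Sigma_SK^\top).$$
Malicious sensors can always report zero, so no controller can guarantee less than $J_H$.

**Definition (Regret).** The regret over $T$ steps is
$$\mathrm{Reg}_T=E\Big[\sum_{t<T}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Px_T\Big]-TJ_H .$$

Since $w_t$ is independent of $(x_t,u_t)$, completing the square gives
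$$\mathrm{Reg}_T=E\sum_{t<T}|u_t-Kx_t|^2-Tj_H. \tag{2}$$
Both expressions are infinite if some input has an infinite second moment.

**Definition (Imitable noise).** The process noise is *imitable* if at least one of the following holds.

- **(M1)** $\operatorname{range}D\subseteq\operatorname{range}B$.
- **(M2)** The matrix $\Phi(\alpha)=\begin{bmatrix}\alpha I-A&-B\\ C&0\end{bmatrix}$ has full row rank whenever $|\alpha|=1$.

Condition (M1) covers the scalar and rank-$n$ MIMO plants of [1], and allows the attacker to see the entire state. Condition (M2) covers right invertible plants with no invariant zeros on the unit circle, whatever the matrix $D$. Neither condition requires minimum phase or limits the number of sensors.

**Definition (Pairwise detectability).** The family $\mathcal H$ is *pairwise detectable* if $(A,C_{S\cap S'})$ is detectable for all $S,S'\in\mathcal H$. For an empty intersection, this means that $A$ is stable.

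## IV. Dynamic Watermarking: A Source of Ground Truth

Consider $x_{t+1}=ax_t+u_t+w_t$ with $|a|<1$. The actuator applies $u_t=\bar u_t+e_t$, where $\bar u_t$ is a function of the reports and $e_t\sim\mathcal N(0,\varepsilon^2)$ is private. Everything the sensors see is determined by their own randomness and by the sums $s_t=e_t+w_t$. Put
$$\hat w_t=e_t/\varepsilon^2.$$
Then $E[(w_t-\hat w_t)s_t]=1-1=0$. By Gaussianity, the sequence $w-\hat w$ is independent of all the reports.

Let the actuator simulate the plant with $\hat w$ in place of $w$, and call the result $x^{\rm sim}$. This is a very poor estimate of $x$. Nevertheless, for any two square-integrable estimates $\phi_1,\phi_2$ computed from the reports,
$$E\big[(\phi_1-x_t^{\rm sim})^2-(\phi_2-x_t^{\rm sim})^2\big]=E\big[(\phi_1-x_t)^2-(\phi_2-x_t)^2\big].$$
The actuator can therefore compare the *true* errors of competing estimates, even if every sensor lies.

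Three obstacles separate this identity from a controller.

1. Acting on the comparisons makes $\bar u$ depend on $e$, which leaks the watermark through the plant. We therefore change weights only between epochs, and use a fresh watermark in each epoch.
2. The simulation diverges on unstable modes. For these modes, we compare two candidates using later reports of the sensors they share.
3. A cheap watermark makes the comparisons very noisy. We therefore average the candidates' proposals. When they disagree, the gain from averaging pays for this noise.

## V. Active Defense without an Honest Majority: Linear Gaussian Systems

In this section the noise is imitable and $\mathcal H$ is pairwise detectable. Given $T\ge\log N$, set
$$L=\big\lceil\sqrt{T/\log N}\,\big\rceil,\qquad \varepsilon^2=1/L,$$
and divide time into epochs of length $L$. A signal written without a time index denotes its stacked values over the current epoch. The letter $c$ denotes constants that do not depend on $T$, $H$ or the attack.

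We first construct the substitute for the noise.

**Lemma 1.** *There are an orthogonal projection $\Pi$ on $\mathbb R^{qL}$ of rank at most $n$ and a matrix $\Lambda\in\mathbb R^{mL\times qL}$, with $\|\Lambda\|\le c$ and $\Lambda\Pi=0$, that have the following property. For every $w\in\mathbb R^{qL}$, the noise $(I-\Pi)w$ and the input $\Lambda w$, each applied to the plant at rest, produce the same sensed quantities over the epoch.*

*Proof.* Under (M1), write $D=B\Lambda_0$, and take $\Pi=0$ and $\Lambda=\operatorname{diag}(\Lambda_0,\dots,\Lambda_0)$.

Under (M2), define on the unit circle
$$\begin{bmatrix}X(\alpha)\\ Y(\alpha)\end{bmatrix}=\Phi^*(\Phi\Phi^*)^{-1}\begin{bmatrix}-D\\0\end{bmatrix}=\sum_{k\in\mathbb Z}\begin{bmatrix}X_k\\ Y_k\end{bmatrix}\alpha^{-k}.$$
This function is smooth. Its coefficients are real and satisfy
$$X_{k+1}=AX_k+BY_k-D\,1_{\{k=0\}},\qquad CX_k=0.$$
For $w=(w_0,\dots,w_{L-1})$, put $\chi_t=\sum_\tau X_{t-\tau}w_\tau$ and $d_t=\sum_\tau Y_{t-\tau}w_\tau$. Then
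$$\chi_{t+1}=A\chi_t+Bd_t-Dw_t,\qquad C\chi_t=0.$$
If $\chi_0=0$, then $\chi_t$ is the difference between the responses to $d$ and to $w$, so the sensed quantities agree.

Let $I-\Pi$ project onto the subspace $\{w:\chi_0=0\}$, whose codimension is at most $n$. Let $\Lambda w$ be the vector $(d_0,\dots,d_{L-1})$ computed from $(I-\Pi)w$. Parseval's identity gives $\|\Lambda\|\le\max_\alpha\|Y(\alpha)\|$. ∎

We next fix some gains. Let $Z_s$ be the spectral projection of $A$ for the eigenvalues inside the open unit disc, and let $Z_u=I-Z_s$. For each intersection $U=S\cap S'$, choose $F^U_0,\dots,F^U_n$ such that
$$A-F_0^UC_U\ \text{is stable},\qquad Z_u=\sum_{k=1}^nF^U_kC_UA^k. \tag{3}$$
The first choice is possible by detectability. For the second, suppose that $C_UA^kx=0$ for $k=1,\dots,n$. Then $Ax$ is unobservable, so $Z_uAx=0$. Since $A$ is invertible on the range of $Z_u$, we get $Z_ux=0$, and the required matrices exist. If $A$ is stable, we take all of them to be zero.

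Fix $\rho<1$ larger than the spectral radius of every $A-F_0^UC_U$. For an epoch starting at $t_0$, define a matrix $M$ by
$$(Mw)_t=\sum_{t_0\le\tau<t}KA^{t-1-\tau}Z_sDw_\tau .$$
Then $\|M\|\le c$.

The controller has two further parameters, $\kappa$ and $\lambda$. It keeps a probability vector $(\pi_S)_{S\in\mathcal H}$, which is initially uniform and is constant during each epoch. At every time it performs the following steps.

**Actuator Step 1 (Filter).** For each $S\in\mathcal H$, starting from $\check x^S_0=0$, compute
$$\nu^S_t=z^S_t-C_S\check x^S_t,\qquad \hat x^S_t=\check x^S_t+G_S\nu^S_t,\qquad \check x^S_{t+1}=A\hat x^S_t+B\bar u_t .$$
The filters receive the nominal input $\bar u_t$ of Step 3, and not the watermark.

**Actuator Step 2 (Propose).** Let $\gamma^S_t=\sum_{k=0}^t\rho^k|\nu^S_{t-k}|$. Define the *anchor* $x^0_t$ to be the estimate $\hat x^S_t$ with the least $\gamma^S_t$, breaking ties in a fixed order. Put $b^S_t=K(\hat x^S_t-x^0_t)$. The *proposal* of $S$ is
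$$a^S_t=\begin{cases}b^S_t&\text{if }\sum_{\tau=t_0}^t|b^S_\tau|^2\le\kappa^2L,\\ 0&\text{otherwise.}\end{cases}$$
Thus $|a^S|\le\kappa\sqrt L$.

**Actuator Step 3 (Act).** With $\bar a_t=\sum_S\pi_Sa^S_t$, apply
$$u_t=\bar u_t+e_t,\qquad \bar u_t=Kx^0_t+\bar a_t,$$
where the $e_t$ are private and i.i.d. $\mathcal N(0,\varepsilon^2I)$.

At the end of each epoch it performs two more steps.

**Actuator Step 4 (Label).** Put $\hat w=\varepsilon^{-2}\Lambda^\top e$. Let $x^\sharp_0=0$ and $x^\sharp_{t+1}=Z_s(Ax^\sharp_t+Bu_t)$. For each intersection $U$, and each $t$ such that $t+n$ is also in the epoch, put
$$x^U_t=\sum_{k=1}^nF^U_k\Big(z^U_{t+k}-C_U\sum_{j=0}^{k-1}A^{k-1-j}Bu_{t+j}\Big).$$
At the remaining times, of which there are at most $n$, put $x^U_t=Z_ux^0_t$. Let $h^U_t=K(x^\sharp_t+x^U_t-x^0_t)$. The *label* for the pair $S,S'$ is
$$\ell^{SS'}=\operatorname{Proj}(h^{S\cap S'})+M\hat w,$$
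where $\operatorname{Proj}$ is the Euclidean projection onto the ball of radius $\kappa\sqrt L$.

**Actuator Step 5 (Reweight).** Compute the scores
$$r_S=2\sum_{S'}\pi_{S'}\big\langle a^{S'}-a^S,\ \bar a-\ell^{SS'}\big\rangle-\tfrac12|\bar a-a^S|^2. \tag{4}$$
Multiply each $\pi_S$ by the positive number $1+\lambda r_S+\lambda^2r_S^2$, and normalize.

The following theorem shows that this controller matches the oracle under every attack.

**Theorem 1.** *Suppose that the noise is imitable and $\mathcal H$ is pairwise detectable. There are constants $\kappa,c_1,c$ such that, for every $T\ge\log N$, the controller with $\lambda=1/(4c_1L)$ satisfies*
$$\mathrm{Reg}_T\le c\sqrt{T\log N}$$
*for every $H\in\mathcal H$ and every attack. If $A$ is stable, the sensors are perfect, and $\mathcal H$ consists of singletons, then the constants do not depend on $N$.*

*Proof.* Put $\theta_t=K(x_t-x^0_t)$. Then $u_t-Kx_t=\bar a_t-\theta_t+e_t$, and $e_t$ is independent of $\bar a_t-\theta_t$. Over one epoch, therefore,
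$$E|u-Kx|^2=E|\bar a-\theta|^2+m. \tag{5}$$
Parts (a)–(d) below concern a single epoch, and their constants do not depend on $\lambda$.

*(a) The honest proposal is nearly optimal.* The error $\tilde x_t=x_t-\check x^H_t$ obeys
$$\tilde x_{t+1}=A(I-G_HC_H)\tilde x_t-AG_Hv^H_t+Be_t+Dw_t,\qquad\tilde x_0=0.$$
Hence $\nu^H_t$ and $x_t-\hat x^H_t$ are outputs of a fixed stable linear system driven by the noises and the watermark, whatever the attack. Without the watermark, the covariance of $x_t-\hat x^H_t$ increases to $\Sigma_H$. Since $\theta_t-b^H_t=K(x_t-\hat x^H_t)$,
$$E|b^H-\theta|^2\le L(j_H+c\varepsilon^2)=Lj_H+c. \tag{6}$$

Fix $S$, and put $U=S\cap H$ and $d_t=\check x^S_t-\check x^H_t$. The vector $C_Ud_t$ is the difference between the $U$-components of $\nu^H_t$ and $\nu^S_t$. Also,
$$d_{t+1}=(A-F^U_0C_U)d_t+F^U_0C_Ud_t+AG_S\nu^S_t-AG_H\nu^H_t.$$
The last three terms have norm at most $c(|\nu^S_t|+|\nu^H_t|)$. By the choice of $\rho$, it follows that $|\hat x^S_t-\hat x^H_t|\le c(\gamma^S_t+\gamma^H_t)$. The anchor minimizes $\gamma^S_t$, so
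$$|x^0_t-\hat x^H_t|\le c\gamma^H_t,\qquad E|x_t-x^0_t|^2\le c. \tag{7}$$

Consequently, both $|b^H|$ and $|\theta|+|Mw|$ are at most
$$\Xi=c\big(|\gamma^H|+|x-\hat x^H|+|w|\big).$$
Stable filters have finite $\ell^2$ gain, and $\varepsilon\le1$. So $\Xi$ is a $c$-Lipschitz function of the standardized noises and watermarks, and $E\Xi\le c\sqrt L$. Fact 1 of the Addendum gives $\operatorname{Var}\Xi\le c$.

Take $\kappa$ large enough that $\kappa\sqrt L\ge2E\Xi$. On the event $\{\Xi>\kappa\sqrt L\}$ we then have $\Xi\le2(\Xi-E\Xi)$. Thus
$$E\big[\Xi^2\,1_{\{\Xi>\kappa\sqrt L\}}\big]\le c,\qquad E\big(\Xi-\tfrac12\kappa\sqrt L\big)_+^2\le c. \tag{8}$$
The proposal $a^H_t$ differs from $b^H_t$ only on that event, and it is then zero. Combining (6) and (8),
$$E|a^H-\theta|^2\le Lj_H+c. \tag{9}$$

*(b) The error of the substitute noise is hidden from the sensors.* Put
$$s=e+\Lambda w,\qquad \zeta=(I-\Pi)w-\hat w.$$
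Since $\Lambda\Pi=0$,
$$E[\zeta s^\top]=(I-\Pi)\Lambda^\top-\Lambda^\top=0,\qquad E[\zeta(\Pi w)^\top]=0,\qquad E[\zeta\zeta^\top]\preceq cL\,I.$$
Let $\mathcal G$ be the $\sigma$-field generated by $s$, $\Pi w$, the attacker's seed, all sensor noises, and $(w_\tau,e_\tau)_{\tau<t_0}$. By Gaussianity, $\zeta$ is independent of $\mathcal G$.

The weights and all the proposals of the epoch are $\mathcal G$-measurable. Indeed, the weights, the state $x_{t_0}$, and everything computed before $t_0$ are $\mathcal G$-measurable. By Lemma 1, $Cx_t$ is determined by $x_{t_0}$, $s$, $\Pi w$ and $\bar u_{t_0},\dots,\bar u_{t-1}$. The sensed quantities up to time $t$, the sensor noises and the seed then determine the reports. These in turn determine the proposals and $\bar u_t$ through Steps 1–3. Induction on $t$ proves the claim.

*(c) Labels involving the honest set are nearly unbiased.* Let $U=S\cap H$, and note that the sensors in $U$ are honest. By (1) and (3), whenever $t+n$ is in the epoch,
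$$Kx^U_t=KZ_ux_t+\mu^S_t,$$
where $\mu^S_t$ is a fixed linear function of $w_t,\dots,w_{t+n-1}$ and $v_{t+1},\dots,v_{t+n}$. Put $\mu^S_t=0$ at the remaining times. For the stable part,
$$Z_sx_t-x^\sharp_t=\sum_{\tau<t}A^{t-1-\tau}Z_sDw_\tau .$$
Together these give
$$h^U=\theta-Mw+\mu^S-\beta,$$
where
$$\beta_t=\sum_{\tau<t_0}KA^{t-1-\tau}Z_sDw_\tau+1_{\{t+n\ge t_0+L\}}KZ_u(x_t-x^0_t).$$
The vector $\beta$ does not depend on $S$. The variance of its first term decays geometrically in $t-t_0$, and its second term is present at most $n$ times. By (7), $E|\beta|^2\le c$.

Since $w-\hat w=\Pi w+\zeta$, we obtain
$$\ell^{SH}-\theta=\mu^S-M\zeta+\delta^S,\qquad \delta^S=\operatorname{Proj}(h^U)-h^U-\beta-M\Pi w. \tag{10}$$
The projection error is
$$(|h^U|-\kappa\sqrt L)_+\le\big(\Xi-\tfrac12\kappa\sqrt L\big)_++\big(|\mu^S|-\tfrac12\kappa\sqrt L\big)_++|\beta|.$$
The variable $|\mu^S|$ is also a $c$-Lipschitz function of standard Gaussians, with mean at most $c\sqrt L$. After increasing $\kappa$ if necessary, it satisfies (8) as well. It is independent of the weights, because it involves only noises of the current epoch. Finally, $E|\Pi w|^2\le n$. Hence
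$$E\sum_S\pi_S|\delta^S|^2\le c. \tag{11}$$

Define
$$W=\sum_S\pi_S|a^S-\bar a|^2,\qquad \Delta_S=\sum_{S'}\pi_{S'}|a^{S'}-a^S|^2=W+|\bar a-a^S|^2.$$
We now pair (10) with the bounded vector $\pi_S(a^S-a^H)$ and take expectations. The term $\mu^S$ contributes zero, because $\mu^S_t$ is centered and independent of the weights and of the proposals at time $t$. The term $M\zeta$ contributes zero by (b). For the last term we use (11) and $2\langle a,\delta\rangle\le\frac14|a|^2+4|\delta|^2$. This gives
$$2E\sum_S\pi_S\langle a^S-a^H,\ell^{SH}-\theta\rangle\le\tfrac14E\Delta_H+c. \tag{12}$$

*(d) The scores are controlled by the disagreement.* Since $\ell^{SS'}=\ell^{S'S}$, the inner product in (4) is antisymmetric in $(S,S')$. Therefore
$$\sum_S\pi_Sr_S=-\tfrac12W. \tag{13}$$
This holds however badly the labels of dishonest pairs have been corrupted.

The proposals and the vectors $\operatorname{Proj}(h^U)$ have norm at most $\kappa\sqrt L$. Substituting $\hat w=(I-\Pi)w-\zeta$ in (4) and applying the Cauchy–Schwarz inequality gives, for every $S$,
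$$r_S^2\le c(L+|w|^2)\Delta_S+c\langle\bar a-a^S,M\zeta\rangle^2.$$
By (b), the conditional expectation of the last term given $\mathcal G$ is at most $cL\Delta_S$. Since $\Delta_S\le4\kappa^2L$,
$$|w|^2\Delta_S\le2qL\,\Delta_S+4\kappa^2L\,(|w|^2-2qL)_+ .$$
Moreover, $E(|w|^2-2qL)_+\le\operatorname{Var}(|w|^2)/(4qL)=\frac12$. The weights are $\mathcal G$-measurable, and $\sum_S\pi_S\Delta_S=2W\le2\Delta_H$. So there is a constant $c_1$ with
$$E\Big[r_H^2+\sum_S\pi_Sr_S^2\Big]\le c_1L\,(E\Delta_H+1). \tag{14}$$

*(e) Summing over epochs.* Below, $\sum_{\rm ep}$ runs over $\lceil T/L\rceil$ full epochs. For all real $y$,
$$\log(1+y+y^2)\ge y-y^2.$$
For $y\le1$ this follows from $e^y\le1+y+y^2$, and for $y>1$ the right side is negative.

Start every unnormalized weight at 1. The final weight of $H$ is at most the final total weight. Taking logarithms and using (13),
$$\sum_{\rm ep}(\lambda r_H-\lambda^2r_H^2)\le\log N+\sum_{\rm ep}\Big(-\tfrac\lambda2W+\lambda^2\sum_S\pi_Sr_S^2\Big). \tag{15}$$
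On the other hand, expanding the squares and using (4),
$$|\bar a-\theta|^2-|a^H-\theta|^2=r_H-\tfrac12|\bar a-a^H|^2+2\sum_S\pi_S\langle a^S-a^H,\ell^{SH}-\theta\rangle .$$
Sum this identity over epochs and insert (12), (14) and (15). Since $W+|\bar a-a^H|^2=\Delta_H$,
$$E\sum_{\rm ep}\big(|\bar a-\theta|^2-|a^H-\theta|^2\big)\le\frac{\log N}\lambda+\sum_{\rm ep}\Big[\big(\lambda c_1L-\tfrac14\big)E\Delta_H+\lambda c_1L+c\Big].$$
The choice $\lambda=1/(4c_1L)$ removes the terms in $\Delta_H$. Together with (2), (5) and (9), this yields
$$\mathrm{Reg}_T\le4c_1L\log N+c\lceil T/L\rceil+Lj_H\le c\sqrt{T\log N}.$$

The family $\mathcal H$ entered the constants only through bounds on individual filters and on the gains in (3). For a stable plant with singleton perfect sensors, $C_S=G_S=I$ and those gains vanish. This proves the last assertion. ∎

**Remark.** If $A$ is stable, $\mathcal H$ may be the family of all nonempty sets of sensors. The controller then needs no bound on the number of malicious sensors, and matches the optimal LQG controller for whichever sensors are in fact honest. It never declares a sensor honest or malicious, so delayed and intermittent attacks need no separate treatment.

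**Remark.** The proof is unchanged if the attacker is told the weights, the nominal inputs, and each epoch's watermark once that epoch has ended.

## VI. Active Defense without an Honest Majority: Fundamental Limits

We first show that pairwise detectability is necessary, whatever randomization the actuator uses.

**Theorem 2.** *If $\mathcal H$ is not pairwise detectable, there is a $c>0$ with the following property. For all large $T$ and every controller, some $H\in\mathcal H$ and some attack give $\mathrm{Reg}_T\ge cT^2$.*

*Proof.* There are an intersection $U=S\cap S'$, a nonzero $\xi\in\mathbb C^n$ and a scalar $\alpha$ with
$$A\xi=\alpha\xi,\qquad C_U\xi=0,\qquad|\alpha|\ge1.$$
Choose $F$ so that $A+DF$ is stable. Put $\omega_t=T^{-1/2}(\alpha/|\alpha|)^{t+1}$, and define, from zero initial conditions,
$$g_{t+1}=\alpha g_t+\omega_t,\qquad \eta_{t+1}=(A+DF)\eta_t-\omega_t\xi,\qquad d_t=g_t\xi+\eta_t.$$
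Then $|g_t|\ge t/\sqrt T$ and $|\eta_t|\le c/\sqrt T$. Hence, for large $T$,
$$d_{t+1}=Ad_t+DF\eta_t,\qquad \sum_{t<T}\big(|F\eta_t|^2+|C_Ud_t|^2\big)\le c,\qquad\sum_{t<T}|d_t|^2\ge c'T^2,$$
with $c'>0$. Passing to real or imaginary parts, we may take $d$ and $\eta$ real.

Consider two scenarios.

- In the first, $H=S$, and each $i\in S'\setminus S$ reports $y^i_t+C_id_t$.
- In the second, $H=S'$, and each $i\in S\setminus S'$ reports $y^i_t-C_id_t$.

Sensors outside $S\cup S'$ report zero in both.

Take any noise realization in the first scenario. In the second, add $F\eta_t$ to $w_t$ and subtract $C_Ud_t$ from $v^U_t$. With the same controller randomness, the two scenarios then have identical reports and inputs, and their states differ by $d_t$. Their costs therefore sum to at least $\frac12\lambda_{\min}(Q)c'T^2$.

The shift has bounded norm in standardized noise coordinates. For perfect sensors, $U$ must be empty, so only $w$ is shifted. The minimum of the Gaussian noise density and its shift thus has an integral bounded away from zero. Integrating against this minimum shows that the two expected costs sum to $\Omega(T^2)$. Subtracting $TJ_S$ and $TJ_{S'}$ does not change this order. ∎

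For imitable noise, Theorems 1 and 2 give the characterization stated in the abstract. The next result shows that the rate in Theorem 1 cannot be improved.

**Theorem 3.** *Let $A$ be stable, with $KA^kD\ne0$ for some $k\ge0$. Let there be $N$ perfect sensors, and let $\mathcal H$ consist of the singletons. There are $c,c_0>0$, independent of $N$, such that for $T\ge c_0\log N$ every controller has worst-case regret at least $c\sqrt{T\log N}$.*

*Proof.* Let $\mathcal R$ be the controller's worst-case regret, which we may assume finite. Put $\delta=\sqrt{(\log N)/T}$, and take $c_0\ge4$ so that $\delta\le\frac12$. Let $D^+$ be a left inverse of $D$.

Suppose that sensor $i$ is honest. On seeing $x_{t+1}$, the attacker computes
$$\tilde w_t=D^+\big(x_{t+1}-(A+BK)x_t\big)=w_t+D^+B(u_t-Kx_t).$$
It draws independent standard Gaussian vectors $\omega'_t$ and $\omega^j_t$, $j\ne i$, and sets $\omega^i_t=\sqrt\delta\,\tilde w_t+\sqrt{1-\delta}\,\omega'_t$. The reports are
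$$z^j_t=x_t-f^i_t+f^j_t,\qquad\text{where } f^j_{t+1}=Af^j_t+\sqrt\delta\,D\omega^j_t,\quad f^j_0=0.$$
Call the resulting law $\mathbb P_i$. Let $\mathbb Q_i$ be the law obtained by using $w_t$ in place of $\tilde w_t$. By the chain rule for relative entropy, and by (2) with $j_H=0$,
$$\mathrm{KL}(\mathbb P_i\|\mathbb Q_i)=\frac{\delta}{2(1-\delta)}E_{\mathbb P_i}\sum_{t<T}|D^+B(u_t-Kx_t)|^2\le c\,\delta\mathcal R. \tag{16}$$

Under $\mathbb Q_i$, the process $x-f^i$ obeys (1) with the noise $w_t-\sqrt\delta\,\omega^i_t$. This noise is $\mathcal N(0,(1-\delta)I)$ and is independent of all the $\omega^j$, which are i.i.d. standard Gaussian. So the joint law $\mathbb Q$ of the inputs and reports does not depend on $i$.

Let $\mathcal E_i$ be the event $\sum_{t<T}|u_t-Kz^i_t|^2\le10\mathcal R$. Markov's inequality gives $\mathbb P_i(\mathcal E_i)\ge0.9$. On $\mathcal E_i\cap\mathcal E_j$ with $i\ne j$,
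$$\sum_{t<T}|K(z^i_t-z^j_t)|^2\le40\mathcal R.$$
Under $\mathbb Q$, the left side equals $\delta Y^2$, where $Y$ is a $c$-Lipschitz function of standard Gaussians. Since some $KA^kD$ is nonzero, $EY^2$ grows linearly in $T$. By Fact 1, there are $c_2,c_3>0$ with $\mathbb Q(Y^2\le c_2T)\le e^{-c_3T}$ for large $T$.

If $40\mathcal R>c_2\delta T$, we are done. Otherwise, for large $c_0$, Bonferroni's inequality gives
$$\sum_i\mathbb Q(\mathcal E_i)\le1+N^2e^{-c_3T}\le1.1.$$
Some $i$ therefore has $\mathbb Q(\mathcal E_i)\le1.1/N$. Applying the data processing inequality to this event and using (16),
$$c\,\delta\mathcal R\ge0.9\log(N/1.1)-0.33\ge\tfrac14\log N.$$
Since $(\log N)/\delta=\sqrt{T\log N}$, this completes the proof. ∎

Finally, we show that private randomness and the assumption on the noise are both needed.

**Theorem 4.** *Let $A$ be stable, with two perfect sensors and $\mathcal H=\{\{1\},\{2\}\}$.*

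1. *The worst-case regret of every deterministic controller is at least the regret of $u\equiv0$.*
2. *If $(A,K)$ is observable and $\operatorname{range}D\not\subseteq\operatorname{range}B$, every controller has worst-case regret $\Omega(T)$.*

*Proof.* In the first case let $\Gamma=I$. The attacker can compute $u_t$, and so obtains $\Gamma w_t$ at time $t+1$.

In the second case, let $\Gamma$ be the orthogonal projection whose kernel is $\{w:Dw\in\operatorname{range}B\}$. The attacker obtains $\Gamma w_t$ by reducing $x_{t+1}-Ax_t$ modulo $\operatorname{range}B$.

In either case, put $f_t=\sum_{\tau<t}A^{t-1-\tau}D\Gamma w_\tau$, and let the malicious sensor report $x_t-2f_t$. Now exchange the roles of the two sensors and replace $w$ by $(I-2\Gamma)w$. This preserves the noise law, the reports and the inputs, and it changes the state to $x_t-2f_t$. By (2), the two regrets sum to
$$E\sum_{t<T}\big(|u_t-Kx_t|^2+|u_t-Kx_t+2Kf_t|^2\big)\ge2\sum_{t<T}E|Kf_t|^2.$$
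In the first case, the right side is twice the regret of $u\equiv0$. In the second, $D\Gamma\ne0$, so observability gives $KA^kD\Gamma\ne0$ for some $k$. The right side then grows linearly. ∎

## VII. Extension to Nonlinear and Non-Gaussian Systems

The idea of Section IV is not confined to linear plants or Gaussian noise. Consider
$$x_{t+1}=f(x_t,u_t+w_t),\qquad y^i_t=h_i(x_t,v_t), \tag{17}$$
under the following assumptions.

- The state takes values in a bounded set, and $|f(x,a)-f(x',a')|\le\rho|x-x'|+c|a-a'|$ with $\rho<1$.
- The $w_t$ are i.i.d. with a density $\psi$ on $\mathbb R^m$.
- The $v_t$ are i.i.d. and independent of $w$, and the $h_i$ are arbitrary measurable maps.
- The stage cost $k(x,u)$ is bounded and Lipschitz.

The attacker sees $(x_\tau,v_\tau)_{\tau\le t}$.

For $S\in\mathcal H$, consider randomized policies with bounded inputs that use only the true measurements $y^S$. Let $V_S(L)$ be the infimum, over such policies, of the expected $L$-step cost from the worst initial state. Concatenating policies shows that $V_S$ is subadditive. The oracle's cost is $J_S=\lim_LV_S(L)/L$.

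We say that the oracle's cost *can be approached* if, for each $\delta>0$, some controller ensures
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}k(x_t,u_t)\le J_H+\delta\quad\text{almost surely}$$
for every initial state, every $H\in\mathcal H$ and every attack.

**Theorem 5.** *Fix the density $\psi$. The oracle's cost can be approached for every system (17) satisfying the above assumptions, and every family $\mathcal H$, if and only if the characteristic function of $\psi$ has no zeros on $\mathbb R^m$. In that case, an i.i.d. Gaussian watermark of arbitrarily small variance suffices.*

*Proof. Sufficiency.* We construct an estimate of the true cost that uses only the actuator's own signals. Scale the cost so that $|k|\le1$, and put $\eta=\delta/11$.

Choose an epoch length $L$ with two properties. First, each $S$ has a policy $g_S$ whose expected cost is at most $L(J_S+\eta)$ from every state. Second, for fixed inputs and noises, changing the initial state changes the cost of an epoch by at most $\eta L$. The second property holds for large $L$ by contraction.

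In each epoch, the controller runs one policy $g_S$ on the reports $z^S$ to obtain $\bar u$, and applies $u=\bar u+e$. Put $s=e+w$. Take the variance of $e$ so small that both of the following hold.

- Replacing $u_t$ by $\bar u_t$ in the second argument of $k$ changes the epoch's cost by at most $\eta L$ in expected absolute value.
- The laws of $s$ and $w$ are within $\eta/2$ in total variation. This is possible because translation is continuous in $L^1$.

Let $\mathsf C$ be the true cost of the epoch, and let $E_0$ denote expectation given all earlier epochs. If $g_H$ is run, it controls the plant with the noise $s$ in place of $w$. Hence
$$E_0\mathsf C\le L(J_H+3\eta). \tag{18}$$

Let $F(\bar u,s)$ be the sum $\sum_tk(x'_t,\bar u_t)$ along the trajectory $x'_{t+1}=f(x'_t,\bar u_t+s_t)$, started from a fixed reference state. Whichever policy is run,
$$E_0|\mathsf C-F(\bar u,s)|\le2\eta L.$$
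The function $F$ is Lipschitz in $\bar u$, uniformly in $s$, and $\bar u$ ranges over a bounded set. We can therefore round $\bar u$ to a point $\bar u^\iota$ of a finite set $\{\bar u^1,\dots,\bar u^{N_0}\}$ while changing $F$ by at most $\eta L$.

Let $\phi$, $\psi_L$ and $\psi_s=\phi*\psi_L$ be the densities of the stacked vectors $e$, $w$ and $s$. The Fourier transform of $\psi_L$ has no zeros. By Fact 2 of the Addendum, there are continuous, compactly supported functions $\chi_i$ with
$$\big\|\chi_i*\psi_L-F(\bar u^i,\cdot)\,\psi_s\big\|_1\le\eta L/N_0,\qquad i=1,\dots,N_0.$$
The actuator computes the bounded statistic
$$\hat{\mathsf C}=\chi_\iota(e)/\phi(e).$$
For each fixed $i$, Bayes' rule gives
$$E[\chi_i(e)/\phi(e)\mid s]=(\chi_i*\psi_L)(s)/\psi_s(s).$$

The index $\iota$ is determined by $s$ and by variables independent of $(e,w)$, namely the earlier epochs, the sensor noises, and the seeds of the attacker and of $g_S$. Condition on all of these, and bound the error for $\iota$ by the sum of the $N_0$ errors. This gives $|E_0[\hat{\mathsf C}-F(\bar u^\iota,s)]|\le\eta L$. Thus, under every policy $g_S$ and every attack,
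$$|E_0[\hat{\mathsf C}-\mathsf C]|\le4\eta L. \tag{19}$$

It remains to choose which policy to run. Let $Y_S$ be the sum of $\hat{\mathsf C}-L(J_S+7\eta)$ over the past epochs in which $g_S$ was run. In epoch $j$, call $S$ *eligible* if $Y_S\le j^{2/3}$. Run an eligible policy with the least $J_S$, or any policy if none is eligible.

By (18) and (19), $Y_H$ is a supermartingale with bounded increments. The Azuma–Hoeffding inequality and the Borel–Cantelli lemma show that $H$ is almost surely eligible from some epoch on. From then on, only eligible policies with $J_S\le J_H$ are run. In particular, $Y_S\le j^{2/3}+O(1)$ for every $S$.

Over the first $j$ epochs, it follows that $\sum\hat{\mathsf C}\le jL(J_H+7\eta)+o(j)$. By (19) and the strong law for bounded martingale differences,
$$\sum\mathsf C\le jL(J_H+11\eta)+o(j)\quad\text{almost surely.}$$

*Necessity.* Suppose that the characteristic function vanishes at $\omega$. Take the plant
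$$x_{t+1}=\cos\big(\omega^\top(u_t+w_t)\big)$$
on $[-1,1]$. Two sensors measure the same random sign $y_t$, whose conditional mean is $x_t$. Let $\mathcal H=\{\{1\},\{2\}\}$ and $k(x,u)=-x\operatorname{sat}(u)$, where $\operatorname{sat}(u)$ is the first coordinate of $u$ clipped to $[-1,1]$.

Put $\mu(u)=E\cos^2(\omega^\top(u+w_0))$, which is positive because $w_0$ has a density. The policy $u_t=(y_t,0,\dots,0)$ has expected stage cost $-Ex_t^2$. For $t\ge1$, this is at most $-\min_\pm\mu(\pm1,0,\dots,0)$. Hence $J_{\{1\}}=J_{\{2\}}<0$.

Now let $x_0=0$, and let the malicious sensor report $-y_t$. Given the controller's randomness and all earlier reports, $x_t$ has mean zero whatever input was applied. So the $y_t$ are fair coin flips, independent of that randomness. For $t\ge1$, Bayes' rule gives
$$E[x_t\mid\text{controller's randomness},\,y_0,\dots,y_t]=\mu(u_{t-1})\,y_t.$$
The joint law of inputs and reports is thus the same for both choices of $H$. However, $y_t=z^1_t$ for one choice and $y_t=-z^1_t$ for the other. The two expected stage costs therefore sum to zero at every time. By Fatou's lemma, the two average costs cannot both have an upper limit almost surely below a negative constant. ∎

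**Remark.** Inequality (19) needs no honest sensor. An actuator can therefore audit the true long-run performance of such a plant without believing any report. The obstruction for uniform noise, on the other hand, is specific to deciding between sensors. The detection guarantee in Section X of [1] does hold for centered uniform noise.

## VIII. Conclusion

A private excitation gives the actuator its own basis for judging its sensors. For linear Gaussian plants with imitable noise, optimal control under attack needs redundant sensors only for the non-stable modes. For stable plants one honest sensor suffices, and not knowing which one it is costs $O(\sqrt{T\log N})$.

Several questions remain. The controller of Section V knows the model and the horizon. It runs $N$ filters and compares all pairs of them, which takes time exponential in $p$ when every subset is a candidate. When the noise is not imitable, Theorem 4 shows that the oracle may be out of reach, and we have not determined the best attainable cost. Theorem 5 gives no rate of convergence.

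## Addendum

**Notation.** The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. We write $(y)_+=\max(y,0)$. Logarithms are natural. A matrix is stable if all its eigenvalues lie in the open unit disc.

**Fact 1 (Gaussian Poincaré and concentration inequalities [17]).** If $Y$ is a $c$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}Y\le c^2$ and $\Pr(Y\le EY-r)\le e^{-r^2/(2c^2)}$ for every $r>0$.

**Fact 2 (Wiener's theorem [18, Ch. 9]).** If $\psi\in L^1(\mathbb R^d)$ has a Fourier transform with no zeros, then $\{\chi*\psi:\chi\in L^1\}$ is dense in $L^1$. By density, $\chi$ may be taken continuous with compact support.
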